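# How Many Temporally Correlated Sources Can $N$ Sensors Resolve? A Sharp Limit for Gaussian AR(1) Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiple measurement vector model with $N$ sensors, $L$ snapshots, white Gaussian noise, and independent Gaussian AR(1) sources, each with its own coefficient. A source is *resolvable* if every model without it, with the same dictionary, coefficients and noise level, is at total variation distance at least $1/2$ from the true one. We determine the largest number of resolvable sources over all such models. For $L\le N^2$ it has order $N\sqrt L$, which white sources already attain. As $L/N^2\to\infty$ it equals

$$(1+o(1))\,\frac{N(N+1)}{2\pi^2}\,\log^2\frac{L}{N^2},$$

uniformly in $N$. A common temporal covariance, as used in T-SBL, allows at most $N(N+1)/2$ resolvable sources, whereas AR(2) sources reach order $NL$. We also recover supports of size of order $N^2\log^2L$ exactly, without knowing the coefficients. This last result assumes fixed $N\ge2$, a random dictionary with at most a small power of $L$ columns, comparable source powers, bounded noise, and separated coefficients.

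## I. Introduction

The multiple measurement vector (MMV) model of sparse signal recovery is

$$\mathbf Y=\mathbf\Phi\mathbf X+\mathbf V,\tag{1}$$

where $\mathbf\Phi\in\mathbb R^{N\times M}$ is a known dictionary, $\mathbf Y\in\mathbb R^{N\times L}$ holds $L$ snapshots, and $\mathbf V$ is noise. Each row of $\mathbf X$ is a possible source, and $K$ rows are nonzero.

Zhang and Rao [1] gave each source a temporal covariance $\mathbf B_i$. Their algorithms, T-SBL and T-MSBL, then use one common matrix $\mathbf B$ to avoid overfitting, and their recovery guarantee concerns $K<N$. Their earlier algorithm [2] and most of their experiments use first-order autoregressive, or AR(1), sources. They ask whether temporal correlation is helpful or harmful [1, Sec. VI-F]. They also report that using several matrices $\mathbf B_1,\dots,\mathbf B_G$ made performance worse, and they leave more accurate modeling as future work [1, Sec. VII-A]. Separate covariances have since been used in block sparse learning [3]. We ask how many additional sources *any* method can obtain from source-specific correlation.

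The benchmark has moved since [1]. When $K>N$, the matrix $\mathbf X$ cannot be recovered, but its support can. For white sources, covariance-based methods and MSBL reach supports of size of order $N^2$ [4]–[6]. The natural limit of that approach is the number of distinct entries of a spatial covariance matrix,

$$d\triangleq N(N+1)/2.$$

For white sources and a fresh Gaussian dictionary at each snapshot, Ramesh, Murthy and Tyagi [7] showed that order $(K/N)^2\log(K(M-K))$ snapshots are necessary and sufficient when $\log^2K\le N<K/2$. The scale $K\approx N\sqrt L$ is therefore already familiar for white sources.

It is also known that distinct spectra help to identify underdetermined mixtures [8]. Indeed, exact autocovariances at all lags separate any finite number of AR(1) coefficients. With finite data the question resembles the resolution of decaying exponentials, which Bertero, Boccacci and Pike [9] studied by singular value analysis for one noisy decay curve. In model (1), however, the uncertainty is generated by the sources themselves, depends on the time scale, and couples all the sensors.

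In this work we determine $K_{\rm AR}(N,L)$, the largest number of resolvable sources when the sources are independent Gaussian AR(1) processes. Section II gives the definition. Put $\ell\triangleq\log(L/N^2)$. For all $N,L\ge1$ we prove

$$K_{\rm AR}(N,L)\asymp\bar K(N,L)\triangleq\begin{cases}N\sqrt L,&L\le N^2,\\ N^2(1+\ell^2),&L\ge N^2,\end{cases}\tag{2}$$

and, for $L\ge N^2$,

$$K_{\rm AR}(N,L)=d\Big[\frac{\ell^2}{\pi^2}+O\big(1+\ell\log(2+\ell)\big)\Big].\tag{3}$$

The implied constants are absolute. The upper bounds hold for every dictionary, all powers and all coefficients, even if the coefficients are known. Thus, for $L\le N^2$, source-specific AR(1) coefficients raise the maximum by at most a constant factor. Beyond that point they break the barrier $d$, by the factor given in (3).

The coefficients in our construction are clustered as in Newman's rational approximation of $|x|$ [10], with the tapered density studied in [11], [12]. We also use the classical rational formula for low-rank approximation of the Cauchy kernel [13], an argument of Berezin's type [14], and interpolation by Blaschke products [15]. The main new step turns scalar approximation into a bound on the number of sources that is uniform over dictionaries and powers.

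Section II sets up the problem. Section III gives the upper bound, and Section IV gives matching constructions. Section V treats unknown coefficients. Discussions and conclusions follow, and the longer proofs are collected in the Appendix.

We use the following notation:

- $C$ and $c$ are positive absolute constants that may change between occurrences. The relation $\asymp$ means equality up to such constants. Logarithms are natural, and $x_+=\max\{x,0\}$.
- $\|\cdot\|_F$ is the Frobenius norm, $\otimes$ the Kronecker product, $\preceq$ the semidefinite order, and TV the total variation distance.
- For $\mathbf\Sigma\succ0$, let $\|\mathbf A\|_{\mathbf\Sigma}=\|\mathbf\Sigma^{-1/2}\mathbf A\mathbf\Sigma^{-1/2}\|_F$. This Euclidean norm does not increase when $\mathbf\Sigma$ increases.
- Let $d\mu=d\omega/2\pi$ on $[-\pi,\pi]$ and $\mathbf e_\omega=(e^{\mathrm i\omega t})_{t=0}^{L-1}$. The Toeplitz matrix of a real even function $f$ is $\mathcal T(f)=\int f\,\mathbf e_\omega\mathbf e_\omega^*\,d\mu$.

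## II. Resolvable Sources in the Block Sparse Bayesian Framework

We adopt the probability model of [1]. The rows of $\mathbf X$ are independent with laws $\mathcal N(\mathbf 0,\gamma_i\mathbf B_i)$, where $\gamma_i\ge0$ and $\mathbf B_i\succ0$. The noise is independent of $\mathbf X$ and has independent $\mathcal N(0,\lambda)$ entries, where $\lambda>0$ may be arbitrarily small. The columns $\boldsymbol\phi_i$ of $\mathbf\Phi$ are nonzero. Then $\mathrm{vec}(\mathbf Y^\top)$ has law $\mathbb P_{\boldsymbol\gamma}=\mathcal N(\mathbf 0,\mathbf\Sigma)$, with

$$\mathbf\Sigma=\lambda\mathbf I+\sum_i\mathbf W_i,\qquad \mathbf W_i=\gamma_i\boldsymbol\phi_i\boldsymbol\phi_i^\top\otimes\mathbf B_i.$$

Source $i$ is *active* if $\gamma_i>0$. Keeping $\mathbf\Phi$, $\lambda$ and all the $\mathbf B_j$ fixed, we call an active source $i$:

- **resolvable** if $\mathrm{TV}(\mathbb P_{\boldsymbol\gamma},\mathbb P_{\boldsymbol\gamma'})\ge1/2$ for every $\boldsymbol\gamma'\ge\mathbf 0$ with $\gamma_i'=0$;
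- **$t$-removable** if some $\boldsymbol\gamma'$ satisfies $\gamma'_i=0$, $|\gamma_j'-\gamma_j|\le t\gamma_j$ for $j\ne i$, and $\mathrm{TV}(\mathbb P_{\boldsymbol\gamma},\mathbb P_{\boldsymbol\gamma'})\le t/2$.

Resolvability is necessary for reliable detection. If a method reports an unresolvable source with probability at least $3/4$, it also reports that source with probability greater than $1/4$ in a model where the source is absent.

For a linear space $\mathcal V$ of symmetric $NL\times NL$ matrices, define

$$D(\mathcal V)=\sum_i\min_{\mathbf A\in\mathcal V}\|\mathbf W_i-\mathbf A\|_{\mathbf\Sigma}.$$

**Lemma 1.** *At most $\dim\mathcal V+2D(\mathcal V)$ sources are resolvable. For $0<t\le1/2$, at most $(1+t^{-2})(\dim\mathcal V+D(\mathcal V)/2)$ active sources fail to be $t$-removable.*

See Appendix A for the proof.

An *AR(1) model* has $\mathbf B_i=\mathbf B(\beta_i)$, where $\mathbf B(\beta)_{st}=\beta^{|s-t|}$ and $|\beta|<1$. We define $K_{\rm AR}(N,L)$ as the largest number of resolvable sources over all AR(1) models, with $M$ unrestricted.

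It is convenient to use the coordinates

$$u=u(\beta)=\log\frac{1+\beta}{1-\beta},\qquad v=v(\omega)=\log\cot\frac{|\omega|}2.$$

Then $|\sin\omega|=1/\cosh v$, and $\mu$ becomes $dv/(\pi\cosh v)$. We have $\mathbf B(\beta)=\mathcal T(P_\beta)$, where

$$P_\beta(\omega)=\frac{1-\beta^2}{|1-\beta e^{\mathrm i\omega}|^2}=\frac{\cosh v}{\cosh(u-v)}.\tag{4}$$

In particular,

$$P_\beta\le\min\{e^{|u|},|\sin\omega|^{-1}\},\qquad \int P_\beta\,d\mu=1,\qquad\int P_\beta^2\,d\mu=\cosh u.\tag{5}$$

The AR(1) recursion gives, for $\mathbf x\in\mathbb C^L$,

$$\mathbf x^*\mathbf B(\beta)^{-1}\mathbf x=|x_0|^2+\frac1{1-\beta^2}\sum_{t=0}^{L-2}|x_{t+1}-\beta x_t|^2.\tag{6}$$

## III. Analysis of the Upper Bound

By Lemma 1, it suffices to find a small space that nearly contains all the $\mathbf W_i$. We first approximate scalar spectra, and then sum the errors over the sources.

### A. Approximation of AR(1) Spectra

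Let $T\ge2$, let $n\le T^2$ be a positive integer, and put $s=n/T^2$. The *$(T,n)$-nodes* $u_1<\dots<u_n$ are defined by

$$\int_{-\infty}^{u_j}s\,(T-|w|)_+\,dw=j-\tfrac12.$$

They lie in $(-T,T)$, are symmetric about zero, and are at least $1/T$ apart.

**Lemma 2.** *For every real $u$ and every $j$,*

$$\prod_k\Big|\tanh\frac{u-u_k}2\Big|\le T^Ce^{-\pi^2s(T-|u|)_+/2},\qquad
\prod_{k\ne j}\Big|\tanh\frac{u_j-u_k}2\Big|\ge T^{-C}e^{-\pi^2s(T-|u_j|)/2}.$$

**Lemma 3.** *For every integer $T\ge2$ there is a space $\mathcal F_T$ of bounded real even functions, of dimension at most $T^2/\pi^2+2T+1$, with the following property. For each $|\beta|<1$ there is a function $\eta_\beta$ such that*

$$(1-\eta_\beta)P_\beta\in\mathcal F_T,\qquad|\eta_\beta(\omega)|\le T^Ce^{-(T-|v|)_+/2}.$$

Appendices B and C contain the proofs. The relative error is allowed to grow near $\omega=0$ and $\omega=\pi$, where a unit interval of $v$ has small measure.

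### B. Summing the Errors over the Sources

**Lemma 4.** *Consider an AR(1) model with $|u(\beta_i)|\le\log L$ for all $i$. Let $\eta_i$ be bounded real even functions with $|\eta_i|\le r_k$ whenever $v\in[k,k+1)$, $k\in\mathbb Z$. Then*

$$\sum_i\big\|\gamma_i\boldsymbol\phi_i\boldsymbol\phi_i^\top\otimes\mathcal T(\eta_iP_{\beta_i})\big\|_{\mathbf\Sigma}\le CN\sqrt L\sum_kr_ke^{-|k|/2}.$$

The right side does not depend on the number of sources. The next lemma handles coefficients extremely close to $\pm1$, such as those in the extreme experiment of [1]. Put $\beta_*=(L-1)/(L+1)$, so that $u(\beta_*)=\log L$.

**Lemma 5.** *In any AR(1) model, for each $i$ with $|u(\beta_i)|>\log L$ define*

$$\mathbf\Delta_i=\mathbf B(\beta_i)-Le^{-|u(\beta_i)|}\,\mathbf B(\mathrm{sign}(\beta_i)\beta_*).$$

*Then $\mathbf\Delta_i\succeq0$, and $\sum_i\|\gamma_i\boldsymbol\phi_i\boldsymbol\phi_i^\top\otimes\mathbf\Delta_i\|_{\mathbf\Sigma}\le152N$, where the sum is over these indexes.*

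These lemmas are proved in Appendices D and E. They lead to the upper bound.

**Theorem 1.** *Every AR(1) model has at most $CN\sqrt L$ resolvable sources. If $L\ge N^2$, it has at most*

$$d\big[\ell^2/\pi^2+C(1+\ell\log(2+\ell))\big].$$

*For all $N,L$ and $0<t\le1/2$, all but $Ct^{-2}\bar K(N,L)$ active sources are $t$-removable.*

*Proof.* Replace each source covered by Lemma 5 with one of power $Le^{-|u(\beta_i)|}\gamma_i$ and coefficient $\mathrm{sign}(\beta_i)\beta_*$. This changes the $\mathbf W_i$ by at most $152N$ in total $\mathbf\Sigma$-norm. The new model satisfies the hypothesis of Lemma 4. Its covariance obeys $\widetilde{\mathbf\Sigma}\preceq\mathbf\Sigma$, so upper bounds in the $\widetilde{\mathbf\Sigma}$-norm also hold in the $\mathbf\Sigma$-norm.

Taking $\eta_i=1$ gives $D(\{\mathbf 0\})\le CN\sqrt L$.

Next let $\mathcal V_T$ be spanned by the matrices $\mathbf A\otimes\mathcal T(f)$ with $\mathbf A$ symmetric and $f\in\mathcal F_T$. Then $\dim\mathcal V_T\le d(T^2/\pi^2+2T+1)$. Lemmas 3 and 4 give

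$$D(\mathcal V_T)\le152N+N\sqrt L\,T^C\sum_ke^{-\max\{T,|k|\}/2}\le152N+N\sqrt L\,T^Ce^{-T/2}.$$

For $L\ge N^2$, take $T=\lceil\ell+C_1\log(2+\ell)\rceil$ with a large absolute constant $C_1$. Since $\sqrt L=Ne^{\ell/2}$, we get $D(\mathcal V_T)\le CN^2$. All the claims now follow from Lemma 1. ∎

The last claim shows that a lower bound on the nonzero powers does not change the order of the limit. Suppose a method finds the exact support with probability at least $3/4$ for every $\boldsymbol\gamma$ supported in a set $S$ with nonzero entries in $[1,2]$. Taking $\gamma_i=3/2$ on $S$ and $t=1/3$ gives $|S|\le C\bar K(N,L)$.

## IV. Constructions Attaining the Bound

### A. A Statistic That Isolates One Coefficient

Let $h$ be a rational function with real coefficients and no pole in the closed unit disc. Define

$$\mathbf A(h)=\lambda h(0)\mathbf I+\sum_i\gamma_ih(\beta_i)\boldsymbol\phi_i\boldsymbol\phi_i^\top,\qquad
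\widehat{\mathbf A}(h)=\frac1L\mathbf Y\,\mathcal T\big(\mathrm{Re}\,h(e^{\mathrm i\omega})\big)\mathbf Y^\top.$$

For $\mathbf c\in\mathbb R^N$, let $\sigma^2(\mathbf c)$ be the variance of $\mathbf c^\top\mathbf Y_{\cdot1}$.

**Lemma 6.** *Suppose $|u(\alpha)|\le\log L$ and $|h(e^{\mathrm i\omega})|\le\Lambda\sin^2\!\omega\,P_\alpha(\omega)^2$ for all $\omega$. In every AR(1) model, for $x\ge1$, with probability at least $1-2e^{-x}$,*

$$\big|\mathbf c^\top(\widehat{\mathbf A}(h)-\mathbf A(h))\mathbf c\big|\le Cx\,\sigma^2(\mathbf c)\,\Lambda\sqrt{e^{|u(\alpha)|}/L}.$$

See Appendix F for the proof. Suitable functions come from the Blaschke factors $m_\alpha(z)=(z-\alpha)/(1-\alpha z)$, which satisfy

$$m_\alpha(\beta)=\tanh\frac{u(\beta)-u(\alpha)}2,\qquad|m_\alpha(e^{\mathrm i\omega})|=1,\qquad|1-m_\alpha(e^{\mathrm i\omega})^2|=2|\sin\omega|P_\alpha(\omega).\tag{7}$$

Given distinct coefficients $\alpha_k$, put

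$$h_j=(1-m_{\alpha_j}^2)^2\prod_{k\ne j}\frac{m_{\alpha_k}}{m_{\alpha_k}(\alpha_j)},\qquad\delta_j=\prod_{k\ne j}|m_{\alpha_k}(\alpha_j)|.\tag{8}$$

Then $h_j$ equals one at $\alpha_j$ and zero at every other $\alpha_k$. Lemma 6 applies with $\alpha=\alpha_j$ and $\Lambda=4/\delta_j$. Placing $d$ sources at each node gives the following result.

**Theorem 2.** *For all $N,L$ there is a model with white sources in which at least $c\min\{N\sqrt L,N^2\}$ sources are resolvable. If $L\ge CN^2$, this number can be $d$. If $\ell\ge C$, there is an AR(1) model with at least*

$$d\big[\ell^2/\pi^2-C\ell\log\ell\big]$$

*resolvable sources. The dictionaries can be chosen to have the unique representation property (URP), meaning that any $N$ columns are independent.*

Appendix G contains the proof. Theorems 1 and 2 together give (2) and (3).

### B. Other Kinds of Sources

Define $K_{\rm com}(N,L)$ like $K_{\rm AR}(N,L)$, but over models in which all the $\mathbf B_i$ equal one arbitrary matrix. Define $K_{\rm all}(N,L)$ with no restriction on the $\mathbf B_i$.

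**Theorem 3.** *We have $K_{\rm com}\asymp\min\{N\sqrt L,N^2\}$. Moreover $K_{\rm com}\le d$, with equality for $L\ge CN^2$. We have $K_{\rm all}\asymp NL$, and this order is attained by stationary autoregressive sources of order at most two.*

See Appendix H for the proof. The limit (2) thus comes from the AR(1) structure. One more autoregressive parameter allows narrowband sources, and these attain the largest possible order.

## V. Support Recovery with Unknown Coefficients

Theorem 2 uses a designed dictionary and known coefficients. We now draw the dictionary as in the experiments of [1], and give the estimator only $\mathbf Y$ and $\mathbf\Phi$.

Call $\alpha_0=0,\alpha_1,\dots,\alpha_n$ *$\varepsilon$-separated* if the numbers $u(\alpha_j)$ are at least $1/\log L$ apart and

$$\delta_j^4\ge L^{\varepsilon-1}e^{|u(\alpha_j)|},\qquad j=1,\dots,n.\tag{9}$$

Here the product defining $\delta_j$ includes $k=0$.

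Let $\mathcal H$ consist of all functions

$$e^{-|u(\alpha)|/2}(1-m_\alpha^2)^2\prod_{k=1}^rm_{\zeta_k},\qquad r\le5\log^2L,\quad|u(\alpha)|,|u(\zeta_k)|\le\log L.$$

A candidate AR(1) model $(\boldsymbol\gamma',\boldsymbol\beta',\lambda')$, with matrices $\mathbf A'(h)$, is *feasible* if

$$\sup_{h\in\mathcal H}\|\widehat{\mathbf A}(h)-\mathbf A'(h)\|_F\le L^{-1/2}\log^7L.\tag{10}$$

The estimator returns the support of a feasible candidate with the fewest active sources. It returns the empty set if no candidate is feasible.

**Theorem 4.** *Fix $N\ge2$ and $0<\varepsilon<1/2$. Let $\mathbf\Phi$ have $M\le L^{\varepsilon/(13d)}$ independent columns, uniform on the unit sphere. Suppose the other parameters of the AR(1) model are fixed independently of $\mathbf\Phi$ and satisfy:*

1. *$\lambda\le1$, and all nonzero powers lie in $[1,2]$.*
2. *The support is a disjoint union of sets $S_1,\dots,S_n$ with $1\le|S_j|\le d-1$.*
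3. *The sources in $S_j$ have coefficient $\alpha_j$, and $0,\alpha_1,\dots,\alpha_n$ are $\varepsilon$-separated.*

*Then the estimator returns the exact support with probability tending to one as $L\to\infty$, uniformly over these parameters. The assumptions permit supports of size*

$$\big((1-2\varepsilon)^2-o(1)\big)\,\frac{d-1}{2\pi^2}\,\log^2L.$$

Appendix I contains the proof. The probability is over both the dictionary and the data. The estimator is not told the number of sources, their grouping, their coefficients, or the noise level.

## VI. Discussions

### A. The Matrices $\mathbf B_i$: One or Several?

With $G$ distinct temporal covariances, all the $\mathbf W_i$ lie in a space of dimension at most $dG$. By Lemma 1, at most $dG$ sources are then resolvable. Attaining (3) as $\ell\to\infty$ therefore requires $G\ge(1-o(1))\ell^2/\pi^2$, and our construction uses that many groups. For $L\le N^2$, one group already attains the best order available to AR(1) sources.

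This answers the question of [1, Sec. VII-A] for the maximum number of resolvable AR(1) sources. It does not limit the practical gains of T-SBL over other algorithms on a particular dictionary.

### B. Remaining Questions

As $\varepsilon\to0$, the leading constant in Theorem 4 is $(d-1)/(2d)$ times that in (3). We do not know the best constant for unknown coefficients and random dictionaries. The estimator (10) also requires a combinatorial search, and we have not shown that an SBL iteration achieves the same support size.

## VII. Conclusions

We determined how many independent Gaussian AR(1) sources can be resolvable in the MMV model. Up to $N^2$ snapshots, the maximum has the same order as for white sources. As $L/N^2\to\infty$, source-specific coefficients multiply the limit $N(N+1)/2$ of a common covariance by $(1+o(1))\log^2(L/N^2)/\pi^2$. No choice of dictionary, powers or coefficients gives more.

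## Appendix

### A. Proof of Lemma 1

Let $\gamma'_j=(1+c_j)\gamma_j$ with $c_j\ge-1$, and put $\mathbf E=\sum_jc_j\mathbf W_j$. Suppose $\|\mathbf E\|_{\mathbf\Sigma}\le1/2$, and let $x_k$ be the eigenvalues of $\mathbf\Sigma^{-1/2}\mathbf E\mathbf\Sigma^{-1/2}$. The Kullback–Leibler divergence of $\mathbb P_{\boldsymbol\gamma'}$ from $\mathbb P_{\boldsymbol\gamma}$ is $\frac12\sum_k(x_k-\log(1+x_k))\le\frac12\sum_kx_k^2$. Pinsker's inequality gives

$$\mathrm{TV}(\mathbb P_{\boldsymbol\gamma},\mathbb P_{\boldsymbol\gamma'})\le\|\mathbf E\|_{\mathbf\Sigma}/2.\tag{11}$$

Work in the inner product of $\|\cdot\|_{\mathbf\Sigma}$, and let $\Pi$ be the orthogonal projector onto $\mathcal V$.

Let $I$ be the set of resolvable sources. If $\mathbf c$ is supported on $I$ and $\|\mathbf c\|_\infty=1$, then one of $\pm\mathbf c$ has an entry $-1$. Hence (11) forces $\|\sum_jc_j\mathbf W_j\|_{\mathbf\Sigma}>1/2$. The matrices $\mathbf W_i$, $i\in I$, are therefore independent, and their dual basis $\mathbf Z_i$ in their span satisfies $\|\mathbf Z_i\|_{\mathbf\Sigma}\le2$.

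The operator $\Pi'=\sum_{i\in I}\mathbf W_i\langle\mathbf Z_i,\cdot\rangle$ is the orthogonal projector onto that span. Thus

$$|I|=\sum_{i\in I}\langle\mathbf Z_i,\mathbf W_i\rangle=\mathrm{Tr}(\Pi\Pi')+\sum_{i\in I}\langle\mathbf Z_i,\mathbf W_i-\Pi\mathbf W_i\rangle\le\dim\mathcal V+2D(\mathcal V).$$

For the second claim, let $\mathbf G$ be the Gram matrix of all active $\mathbf W_i$, and put $\theta_i=1-((\mathbf I+\mathbf G)^{-1})_{ii}\in[0,1)$. Minimizing $\mathbf c^\top(\mathbf I+\mathbf G)\mathbf c$ subject to $c_i=-1$ gives

$$\min_{c_i=-1}\Big\{\Big\|\sum_jc_j\mathbf W_j\Big\|_{\mathbf\Sigma}^2+\sum_{j\ne i}c_j^2\Big\}=\frac{\theta_i}{1-\theta_i}.$$

By (11), source $i$ is $t$-removable unless $\theta_i>t^2/(1+t^2)$.

Let $s_1\ge s_2\ge\cdots$ be the singular values of the map $\mathbf c\mapsto\sum_jc_j\mathbf W_j$. This map is the sum of a map of rank at most $\dim\mathcal V$ and a map of nuclear norm at most $D(\mathcal V)$. Therefore $\sum_{k>\dim\mathcal V}s_k\le D(\mathcal V)$, and

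$$\sum_i\theta_i=\sum_k\frac{s_k^2}{1+s_k^2}\le\dim\mathcal V+D(\mathcal V)/2.$$

Counting the $\theta_i$ above the threshold proves the claim. ∎

### B. Proof of Lemma 2

Let $\rho(w)=s(T-|w|)_+$ and

$$\kappa(x)=-\log|\tanh(x/2)|=2\sum_{m\ge1,\ m\text{ odd}}e^{-m|x|}/m.$$

Then $\int\kappa=\pi^2/2$ and $\int|x|\kappa(x)\,dx<\infty$. Put $\tilde\kappa=\min\{\kappa,\kappa(1/T)\}$, which has total variation $O(\log T)$. Since $\kappa'(x)=-1/\sinh x$,

$$\int(\kappa-\tilde\kappa)=2\int_0^{1/T}\frac{x}{\sinh x}\,dx\le\frac2T.$$

The counting function of the nodes differs from the primitive of $\rho$ by at most $1/2$. Integration by parts gives the first equality in

$$\sum_k\tilde\kappa(u-u_k)=\int\tilde\kappa(u-w)\rho(w)\,dw+O(\log T)=\frac{\pi^2}2\rho(u)+O(\log T).$$

The second holds because $\rho$ is 1-Lipschitz and at most $T$.

The upper bound follows from $\kappa\ge\tilde\kappa$. The lower bound follows because $\kappa(u_j-u_k)=\tilde\kappa(u_j-u_k)$ for $k\ne j$. ∎

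### C. Proof of Lemma 3

Write $x=e^{2u}$ and $y=e^{2v}$, so that $P_\beta=e^u(1+y)/(x+y)$. Let $n=\lceil T^2/\pi^2\rceil$, and let $\log x_1,\dots,\log x_n$ be the $(2T,n)$-nodes. Lemma 2 gives

$$b(x)\triangleq\prod_j\frac{|x-x_j|}{x+x_j}\le T^Ce^{-(T-|u|)_+/4}.\tag{12}$$

We add $2T$ factors that transfer this decay from $u$ to $v$. For $-T\le k<0$, put $(p_k,q_k)=(e^{2k},e^{2k+1/4})$. For $0\le k<T$, put $(p_k,q_k)=(e^{2k+1/4},e^{2k})$. Let $g(x)=\prod_k(x+p_k)/(x+q_k)$. We have

$$\log\frac{x+e^{2k}}{x+e^{2k+1/4}}=\int_k^{k+1/8}(\tanh(u-w)-1)\,dw.$$

Replacing each $\int_k^{k+1/8}$ by $\frac18\int_k^{k+1}$ causes a total error of at most $1/4$, because $\tanh$ has total variation 2. Hence

$$\log g(x)=\frac18\log\frac{\cosh(u+T)\cosh(u-T)}{\cosh^2u}+O(1)=\frac{(T-|u|)_+}4+O(1).\tag{13}$$

Define polynomials of degree $m=n+2T$ by

$$p(x)=\prod_j(x-x_j)\prod_k(x-p_k),\qquad q(x)=\prod_j(x+x_j)\prod_k(x+q_k),$$

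and put $\eta_\beta=p(x)q(-y)/\big(q(x)p(-y)\big)$. Using $|x-p_k|\le x+p_k$ and $|q_k-y|\le q_k+y$, followed by (12) and (13), we get

$$|\eta_\beta|\le b(x)b(y)\frac{g(x)}{g(y)}\le T^Ce^{-(T-|v|)_+/2}.$$

Finally, $q(x)p(-y)-p(x)q(-y)$ is divisible by $x+y$. So $(1-\eta_\beta)P_\beta$ lies in the span of the functions $(1+y)y^r/p(-y)$, $0\le r<m$. These are bounded on $y\ge0$ and do not depend on $\beta$. Take their span as $\mathcal F_T$. ∎

### D. Proof of Lemma 4

Discard the inactive sources. Let $\mathbf F(\omega)=\lambda\mathbf I+\sum_i\gamma_iP_{\beta_i}(\omega)\boldsymbol\phi_i\boldsymbol\phi_i^\top$, so that $\mathbf\Sigma=\int\mathbf F\otimes\mathbf e_\omega\mathbf e_\omega^*\,d\mu$. For $|u(\beta)|\le\log L$, (5) and (6) give

$$P_\beta\,\mathbf e_\omega^*\mathbf B(\beta)^{-1}\mathbf e_\omega=P_\beta+L-1\le2L.$$

Thus $P_\beta\mathbf e_\omega\mathbf e_\omega^*\preceq2L\mathbf B(\beta)$. Summing over the sources and the noise, which has $\beta=0$, yields $\mathbf F\otimes\mathbf e_\omega\mathbf e_\omega^*\preceq2L\mathbf\Sigma$. The matrices $\mathbf U(\omega)=\mathbf\Sigma^{-1/2}(\mathbf F^{1/2}\otimes\mathbf e_\omega)$ therefore satisfy

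$$\int\mathbf U\mathbf U^*\,d\mu=\mathbf I,\qquad\mathbf U\mathbf U^*\preceq2L\mathbf I.$$

Put

$$\theta_i(\omega)=\gamma_iP_{\beta_i}\boldsymbol\phi_i^\top\mathbf F^{-1}\boldsymbol\phi_i,\qquad\mathbf z_i(\omega)=\mathbf U\frac{\mathbf F^{-1/2}\boldsymbol\phi_i}{\|\mathbf F^{-1/2}\boldsymbol\phi_i\|_2},\qquad f_i=\eta_i\theta_i.$$

Then $\sum_i\theta_i\le N$ and $\mathbf z_i\mathbf z_i^*\preceq\mathbf U\mathbf U^*$ at every frequency. The $i$-th summand in the lemma equals $R_i=\|\int f_i\mathbf z_i\mathbf z_i^*\,d\mu\|_F$. By $ab\le(a^2+b^2)/2$ and symmetry,

$$\begin{aligned}R_i^2&=\iint f_i(\omega)f_i(\omega')\,|\mathbf z_i(\omega)^*\mathbf z_i(\omega')|^2\,d\mu(\omega)\,d\mu(\omega')\\
&\le\int f_i(\omega)^2\,\mathbf z_i(\omega)^*\Big(\int\mathbf z_i\mathbf z_i^*\,d\mu\Big)\mathbf z_i(\omega)\,d\mu(\omega)\le2L\int f_i^2\,d\mu.\end{aligned}$$

By (4), $\log(P_\beta/\cosh v)$ is 1-Lipschitz in $v$ for every $\beta$, including $\beta=0$. If $\theta_{ik}$ is the value of $\theta_i$ at $v=k$, it follows that $\theta_i\le e^2\theta_{ik}$ on $[k,k+1)$. This interval has $\mu$-measure at most $Ce^{-|k|}$. Consequently

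$$R_i\le C\sqrt L\sum_kr_ke^{-|k|/2}\theta_{ik}.$$

Sum over $i$ and use $\sum_i\theta_{ik}\le N$. ∎

### E. Proof of Lemma 5

Changing the sign of every second snapshot replaces each $\beta_i$ by $-\beta_i$. It therefore suffices to bound the contribution of the positive coefficients by $76N$. All sums below are over those sources.

Put $a_i=e^{-u(\beta_i)}<1/L$ and $\xi=\tan(|\omega|/2)$. Then $\mathbf\Delta_i=\mathcal T(g_i)$, where

$$g_i=a_i(1+\xi^2)\Big(\frac1{a_i^2+\xi^2}-\frac1{L^{-2}+\xi^2}\Big),\qquad0\le g_i\le\min\Big\{P_{\beta_i},\frac{a_iP_{\beta_*}}{L\sin^2(\omega/2)}\Big\}.$$

In particular $\mathbf\Delta_i\succeq0$. Since $\mathbf e_\omega\mathbf e_\omega^*\preceq2\,\mathbf 1\mathbf 1^\top+2(\mathbf e_\omega-\mathbf 1)(\mathbf e_\omega-\mathbf 1)^*$,

$$\mathbf\Delta_i\preceq2\,\mathbf 1\mathbf 1^\top+\frac{2a_i}L\mathbf G,\qquad\mathbf G=\int\frac{(\mathbf e_\omega-\mathbf 1)(\mathbf e_\omega-\mathbf 1)^*}{\sin^2(\omega/2)}P_{\beta_*}\,d\mu.$$

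For $\mathbf x=\mathbf e_\omega-\mathbf 1$ we have $x_0=0$ and

$$|x_{t+1}-\beta_*x_t|\le|x_{t+1}-x_t|+(1-\beta_*)|x_t|\le6|\sin(\omega/2)|.$$

As $1-\beta_*^2\ge1/L$, (6) gives $\mathrm{Tr}(\mathbf B(\beta_*)^{-1}\mathbf G)\le36L^2$.

Let $\mathbf A_0=\sum_i\gamma_i\boldsymbol\phi_i\boldsymbol\phi_i^\top$. By (6), $\mathbf 1^\top\mathbf B(\beta_i)^{-1}\mathbf 1=1+(L-1)a_i\le2$, so $\mathbf A_0\otimes\mathbf 1\mathbf 1^\top\preceq2\mathbf\Sigma$. This matrix has rank at most $N$. Hence

$$\mathrm{Tr}\big(\mathbf\Sigma^{-1}(\mathbf A_0\otimes\mathbf 1\mathbf 1^\top)\big)\le2N.$$

Let $\mathbf A_1=\sum_iLa_i\gamma_i\boldsymbol\phi_i\boldsymbol\phi_i^\top$. Since $\mathbf\Delta_i\succeq0$, we have $\mathbf A_1\otimes\mathbf B(\beta_*)\preceq\mathbf\Sigma$. For any vector $\mathbf g$, the matrix $\mathbf A_1\otimes\mathbf g\mathbf g^\top$ has rank at most $N$ and is bounded by $(\mathbf g^\top\mathbf B(\beta_*)^{-1}\mathbf g)\mathbf\Sigma$. Decomposing the real semidefinite matrix $\mathbf G$ into rank-one terms gives

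$$\mathrm{Tr}\big(\mathbf\Sigma^{-1}(\mathbf A_1\otimes\mathbf G)\big)\le36NL^2.$$

The Frobenius norm of a semidefinite matrix is at most its trace. The required sum is therefore at most $2\cdot2N+2L^{-2}\cdot36NL^2=76N$. ∎

### F. Proof of Lemma 6

The vector $\mathbf Y^\top\mathbf c$ has covariance $\mathbf R=\sum_iw_i\mathbf B(\beta_i)$, where the noise is included as a term with $\beta=0$. The weights are nonnegative and sum to $\sigma^2=\sigma^2(\mathbf c)$. Put $H=\sin^2\!\omega\,P_\alpha^2$ and $E=e^{|u(\alpha)|}\le L$. By (5), for every $\beta$,

$$HP_\beta\le P_\alpha\le E,\qquad\int\frac{H}{\sin^2\omega}\,d\mu\le E.\tag{14}$$

*Bias.* Let $z=\beta e^{\mathrm i\omega}$. Summing geometric series and using $|1-z|\ge|\sin\omega|$ gives

$$\Big|\frac1L\mathbf e_\omega^*\mathbf B(\beta)\mathbf e_\omega-P_\beta\Big|=\frac2L\Big|\mathrm{Re}\frac{z(1-z^L)}{(1-z)^2}\Big|\le\frac4{L\sin^2\omega}.\tag{15}$$

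Poisson's formula states that $\int(\mathrm{Re}\,h)P_\beta\,d\mu=h(\beta)$. The bias is thus at most $4\sigma^2\Lambda E/L\le4\sigma^2\Lambda\sqrt{E/L}$.

*Fluctuation.* The statistic has the law of $L^{-1}\mathbf g^\top\mathbf Q\mathbf g$, with $\mathbf g$ standard Gaussian and $\mathbf Q=\mathbf R^{1/2}\mathcal T(\mathrm{Re}\,h)\mathbf R^{1/2}$. Let $\mathbf Q_+=\mathbf R^{1/2}\mathcal T(H)\mathbf R^{1/2}$. Both matrices $\Lambda\mathbf Q_+\pm\mathbf Q$ are semidefinite, so the trace of their product is nonnegative. This gives $\|\mathbf Q\|_F\le\Lambda\|\mathbf Q_+\|_F$. By (14) and (15),

$$\mathrm{Tr}\,\mathbf Q_+\le\sigma^2(L+4E)\le5\sigma^2L.$$

To bound the operator norm, fix $\beta$ and $\mathbf x\in\mathbb R^L$, and put $J=\mathbf x^\top\mathbf B(\beta)^{-1}\mathbf x$. Extend $\mathbf x$ by $x_{-k}=\beta^kx_0$ and $x_{L-1+k}=\beta^kx_{L-1}$ for $k\ge1$. Let $\tilde x(\omega)=\sum_{t\in\mathbb Z}x_te^{-\mathrm i\omega t}$. Parseval's identity and (6) give

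$$\int\frac{|\tilde x|^2}{P_\beta}\,d\mu=\frac1{1-\beta^2}\sum_{t\in\mathbb Z}(x_{t+1}-\beta x_t)^2=J.$$

Since $\mathbf B(\beta)$ has unit diagonal, $x_0^2\le J$ and $x_{L-1}^2\le J$. The transform of each added tail therefore has modulus at most $\sqrt J/|\sin\omega|$. By (14),

$$\mathbf x^\top\mathcal T(H)\mathbf x\le3\int H\Big(|\tilde x|^2+\frac{2J}{\sin^2\omega}\Big)d\mu\le9EJ.$$

So $\mathcal T(H)^{1/2}\mathbf B(\beta)\mathcal T(H)^{1/2}\preceq9E\,\mathbf I$ for every $\beta$. Summing with weights $w_i$ shows that $\mathbf Q_+$ has operator norm at most $9\sigma^2E$. Hence $\|\mathbf Q\|_F\le\Lambda\sigma^2\sqrt{45LE}$.

The Hanson–Wright inequality [16] implies, for every symmetric $\mathbf Q$ and $x\ge1$,

$$\mathbb P\big(|\mathbf g^\top\mathbf Q\mathbf g-\mathrm{Tr}\,\mathbf Q|>Cx\|\mathbf Q\|_F\big)\le2e^{-x}.\tag{16}$$

Combining this with the bias bound proves the lemma. ∎

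### G. Proof of Theorem 2

*A testing criterion.* Two centered normal laws on $\mathbb R$ whose variances differ by a factor of at least $10^4$ are at distance at least $0.9$. To see this, threshold the absolute value at three times the smaller standard deviation.

Suppose $\gamma_i=1$, and suppose there are vectors $\mathbf c_\pm$, a statistic $\hat\gamma_i$, and numbers $S,\zeta$ with $10^4S\zeta<1/2$ such that:

- under $\boldsymbol\gamma$, both variances $\sigma^2(\mathbf c_\pm)$ are at most $S$;
- under every $\boldsymbol\gamma'$, the error $|\hat\gamma_i-\gamma_i'|$ exceeds $\zeta\max_\pm\sigma^2(\mathbf c_\pm)$ with probability at most $0.05$, where the variances are computed under $\boldsymbol\gamma'$.

Then $\mathrm{TV}(\mathbb P_{\boldsymbol\gamma},\mathbb P_{\boldsymbol\gamma'})\ge0.9$ whenever $\gamma_i'=0$. Indeed, if one of the variances under $\boldsymbol\gamma'$ exceeds $10^4S$, the first snapshot separates the two laws. Otherwise the event $\{\hat\gamma_i>1/2\}$ does.

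*A set of $d$ columns.* Identify $\mathbb R^N$ with $\mathbf 1^\perp\subset\mathbb R^{N+1}$. Let $\mathbf b_0,\dots,\mathbf b_N$ be the standard basis of $\mathbb R^{N+1}$, and let $\boldsymbol\psi_{pq}=\mathbf b_p-\mathbf b_q$ for $p<q$. Then $\sum_{p<q}\boldsymbol\psi_{pq}\boldsymbol\psi_{pq}^\top=(N+1)\mathbf I_N$.

For a given pair $p<q$, let $\mathbf c_\pm$ be the projections of $(\mathbf b_p\pm\mathbf b_q)/2$ onto $\mathbf 1^\perp$. They have norm at most one. For any $\mathbf A=\sum_{r<s}\gamma'_{rs}\boldsymbol\psi_{rs}\boldsymbol\psi_{rs}^\top$,

$$\gamma'_{pq}=-\mathbf b_p^\top\mathbf A\mathbf b_q=\mathbf c_-^\top\mathbf A\mathbf c_--\mathbf c_+^\top\mathbf A\mathbf c_+.\tag{17}$$

*White sources.* Use these columns with unit powers and $\lambda=1$. Estimate each power by applying the right side of (17) to $L^{-1}\mathbf Y\mathbf Y^\top-\mathbf I$. By (16), we may take $S=N+2$ and $\zeta=C/\sqrt L$. So all $d$ sources are resolvable if $L\ge C_0N^2$, for an absolute constant $C_0$.

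For general $L\ge C_0$, put $N_0=\min\{N,\lfloor\sqrt{L/C_0}\rfloor\}$. Repeat the construction on $\lfloor N/N_0\rfloor$ disjoint blocks of $N_0$ sensors. This gives at least $NN_0/4\ge c\min\{N\sqrt L,N^2\}$ resolvable sources. For $L<C_0$, the choice $\mathbf\Phi=\mathbf I$, $\gamma_i=1$, $\lambda=10^{-4}$ gives $N$ of them.

*AR(1) sources.* Put $T=\ell-C_1\log\ell$ and $n=\lfloor T^2/\pi^2\rfloor$. Choose $\alpha_j$ so that the numbers $u_j=u(\alpha_j)$ are the $(T,n)$-nodes. Group $j$ consists of $d$ sources with coefficient $\alpha_j$, unit power, and columns $\mathbf O_j\boldsymbol\psi_{pq}$. Here $\mathbf O_j$ is any orthogonal matrix. Let $\lambda=1$.

For any powers, $\mathbf A(h_j)-h_j(0)\mathbf I$ is exactly the spatial covariance of group $j$, by (8). Estimate the powers of that group by applying (17), with the vectors $\mathbf O_j\mathbf c_\pm$, to $\widehat{\mathbf A}(h_j)-h_j(0)\mathbf I$.

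Lemma 2 gives $\delta_j\ge T^{-C}e^{-(T-|u_j|)/2}$. By Lemma 6 with $x=5$, we may take

$$S=3Nn,\qquad\zeta=T^Ce^{T/2}/\sqrt L.$$

Then $S\zeta\le T^Ce^{(T-\ell)/2}\le\ell^{\,C-C_1/2}$. Choose $C_1$ large and then require $\ell$ to exceed a large constant. The criterion shows that all $dn$ sources are resolvable, and $n\ge\ell^2/\pi^2-C\ell\log\ell$.

*The URP.* Each construction gives distance at least $0.9$. For all dictionaries in a small neighborhood, every sufficiently large $\boldsymbol\gamma'$ is separated from $\boldsymbol\gamma$ by the variance of a projection of the first snapshot. On the remaining compact set of $\boldsymbol\gamma'$, the distance is jointly continuous in $(\mathbf\Phi,\boldsymbol\gamma')$. Resolvability therefore survives a small perturbation, and URP dictionaries are dense. ∎

### H. Proof of Theorem 3

For a common $\mathbf B$, all the $\mathbf W_i$ lie in a space of dimension $d$, so $K_{\rm com}\le d$. Let $\mathbf A=\sum_i\gamma_i\boldsymbol\phi_i\boldsymbol\phi_i^\top$, and let $b_1\ge\dots\ge b_L$ be the eigenvalues of $\mathbf B$. Diagonalizing $\mathbf B$ gives

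$$\|\mathbf W_i\|_{\mathbf\Sigma}^2=\sum_{l=1}^L\big(\gamma_i\boldsymbol\phi_i^\top(\mathbf A+\lambda b_l^{-1}\mathbf I)^{-1}\boldsymbol\phi_i\big)^2.$$

The term $l=1$ is the largest, so $\sum_i\|\mathbf W_i\|_{\mathbf\Sigma}\le N\sqrt L$. Lemma 1 gives $K_{\rm com}\le2N\sqrt L$. Theorem 2 supplies the lower bounds.

For arbitrary $\mathbf B_i$, we have $\sum_i\|\mathbf W_i\|_{\mathbf\Sigma}\le\sum_i\mathrm{Tr}(\mathbf\Sigma^{-1}\mathbf W_i)\le NL$. Hence $K_{\rm all}\le2NL$.

For the lower bound, white sources handle $L\le2$. Otherwise let $\omega_k=2\pi k/L$ for $1\le k<L/2$. Let $\mathbf B_k$ be the covariance of the unit-variance AR(2) process with poles $re^{\pm\mathrm i\omega_k}$. As $r\uparrow1$, it tends to the matrix $(\cos\omega_k(s-t))_{s,t}$, which is $L/2$ times the projector onto the $k$-th real Fourier plane. These planes are mutually orthogonal.

Choose a unit vector $\mathbf f_k$ in each plane. For a small $\lambda$, take $r$ so close to one that

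$$\mathbf f_k^\top\mathbf B_k\mathbf f_k\ge L/4,\qquad\mathbf f_k^\top\mathbf B_{k'}\mathbf f_k\le\lambda\quad(k'\ne k).$$

Give each frequency $N$ unit-power sources whose columns form an orthonormal basis.

Consider a source with column $\mathbf c$ and frequency $\omega_k$, and an alternative without it. The true model has $\sigma^2(\mathbf c)\le L$. If the alternative has $\sigma^2(\mathbf c)>10^4L$, the first snapshot separates the laws. Otherwise $\mathbf c^\top\mathbf Y\mathbf f_k$ has variance at most $(10^4L+1)\lambda$ under the alternative, and at least $L/4$ under the true model. For small $\lambda$ this separates them as well. Thus $N\lfloor(L-1)/2\rfloor$ sources are resolvable. ∎

### I. Proof of Theorem 4

In this proof the implied constants may depend on $N$ and $\varepsilon$, and $L$ is large. Since $\delta_j\le1$, (9) gives $|u(\alpha_j)|\le\log L$. The spacing condition then gives $n\le2\log^2L$. So the total power is $O(\log^2L)$.

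*The true model is feasible.* Condition on $\mathbf\Phi$. By (7), each $h\in\mathcal H$ satisfies the hypothesis of Lemma 6 with $\Lambda=4e^{-|u(\alpha)|/2}$. Restrict the parameters $u(\alpha)$ and $u(\zeta_k)$ to a grid of mesh $1/L$. This leaves $\exp(O(\log^3L))$ functions.

Apply Lemma 6 with $x=\log^4L$ to the coordinate vectors and their pairwise sums. A union bound shows that, with probability $1-o(1)$,

$$\|\widehat{\mathbf A}(h)-\mathbf A(h)\|_F=O(L^{-1/2}\log^6L)$$

for every function on the grid.

On the closed disc, $\partial m_\alpha/\partial u(\alpha)=-(1-m_\alpha^2)/2$ has modulus at most one. Rounding to the grid therefore changes $h$ by $O(L^{-1}\log^2L)$ in supremum norm. By Markov's inequality, $\|\mathbf Y\|_F^2/L\le\log^3L$ with probability $1-o(1)$. On that event, rounding changes $\widehat{\mathbf A}(h)$ and $\mathbf A(h)$ by $O(L^{-1}\log^5L)$. Hence the true model satisfies (10) with probability $1-o(1)$.

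*A property of the dictionary.* Put $\mathbf A_j=\sum_{i\in S_j}\gamma_i\boldsymbol\phi_i\boldsymbol\phi_i^\top$, and let $\mathcal L_J$ be the span of the matrices $\boldsymbol\phi_k\boldsymbol\phi_k^\top$, $k\in J$. We claim that, with probability $1-o(1)$,

$$\mathrm{dist}_F(\mathbf A_j,\mathcal L_J)>L^{-\varepsilon/4}\quad\text{whenever }|J|\le d-1\text{ and }S_j\not\subseteq J.\tag{18}$$

For empty $J$ this follows from $\|\mathbf A_j\|_F\ge1$. Otherwise pick $i\in S_j\setminus J$ and condition on all the other columns. Choose a symmetric $\mathbf Z\perp\mathcal L_J$ with $\|\mathbf Z\|_F=1$, and write $\mathbf Z=\mathbf Z_0+a\mathbf I$ with $\mathrm{Tr}\,\mathbf Z_0=0$. Since $\boldsymbol\phi_k^\top\mathbf Z\boldsymbol\phi_k=0$ for $k\in J$, we have $|a|\le\|\mathbf Z_0\|_F$. Thus $\|\mathbf Z_0\|_F^2\ge1/(N+1)$.

Because $\boldsymbol\phi_i$ has unit norm, $\mathrm{Tr}(\mathbf Z\mathbf A_j)=\gamma_i\boldsymbol\phi_i^\top\mathbf Z'\boldsymbol\phi_i$, where $\mathbf Z'$ is $\mathbf Z_0$ plus a multiple of $\mathbf I$ determined by the other columns. The matrix $\mathbf Z'$ has an eigenvalue of modulus at least $1/(N+1)$.

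Write $\boldsymbol\phi_i=\mathbf g/\|\mathbf g\|_2$ with $\mathbf g$ standard Gaussian. For $0<t<1$,

$$\mathbb P(|\boldsymbol\phi_i^\top\mathbf Z'\boldsymbol\phi_i|\le t)\le\mathbb P(\|\mathbf g\|_2^2>t^{-1/3})+\mathbb P(|\mathbf g^\top\mathbf Z'\mathbf g|\le t^{2/3})=O(t^{1/3}).$$

For the last term, condition on all coordinates of $\mathbf g$ except the one along that eigenvector. A squared standard Gaussian lies in an interval of length $w$ with probability $O(\sqrt w)$.

Take $t=L^{-\varepsilon/4}$. The probability that (18) fails is $O(nM^{d}L^{-\varepsilon/12})=o(1)$.

*Identification.* Assume that the true model is feasible and that (18) holds. Let $S$ be the true support, and let $S'$ be that of the selected candidate. Then $|S'|\le|S|$. For $j\ge1$, define

$$f_j=\delta_j^{-2}(1-m_{\alpha_j}^2)^2\prod_{0\le k\le n,\ k\ne j}m_{\alpha_k}^2,\qquad g_j=m_{\alpha_j}^2f_j.$$

Both functions are nonnegative on $(-1,1)$ and vanish at zero. Moreover $\mathbf A(f_j)=\mathbf A_j$ and $\mathbf A(g_j)=\mathbf 0$.

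By (9), each of them is a member of $\mathcal H$ multiplied by a factor of at most $L^{(1-\varepsilon)/2}$. Feasibility of both models therefore gives

$$\|\mathbf A'(f_j)-\mathbf A_j\|_F\le L^{-\varepsilon/3},\qquad\sum_i\gamma_i'g_j(\beta_i')=\mathrm{Tr}\,\mathbf A'(g_j)\le\sqrt N L^{-\varepsilon/3}.$$

Let $S_j'=\{i\in S':|u(\beta_i')-u(\alpha_j)|<1/(2\log L)\}$. These sets are disjoint. For $i\in S'\setminus S_j'$, (7) gives $f_j(\beta_i')\le25(\log^2L)\,g_j(\beta_i')$. Such sources contribute only $O(L^{-\varepsilon/3}\log^2L)$ to $\mathbf A'(f_j)$. Therefore

$$\mathrm{dist}_F(\mathbf A_j,\mathcal L_{S_j'})\le L^{-\varepsilon/4}.$$

By (18), for each $j$ either $S_j'\supseteq S_j$ or $|S_j'|\ge d>|S_j|$. Since $\sum_j|S_j'|\le|S'|\le\sum_j|S_j|$, we must have $S_j'=S_j$ for all $j$, and $S'=S$.

*Size of the support.* Put $T=(1-2\varepsilon)\log L$, and let $n+1$ be the largest odd integer not exceeding $T^2/(2\pi^2)$. The $(T,n+1)$-nodes include zero and are at least $1/\log L$ apart. Take them as the numbers $u(\alpha_j)$, labeled so that $\alpha_0=0$. Lemma 2 gives

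$$\delta_j^4\ge T^{-C}e^{-T}e^{|u(\alpha_j)|}\ge L^{\varepsilon-1}e^{|u(\alpha_j)|}.$$

So these coefficients are $\varepsilon$-separated. Placing $d-1$ sources at each nonzero coefficient gives the stated size. ∎
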